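\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact Penalties for Riemannian K-Means Clustering\\
Make Bad Partitions Locally Optimal First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact penalty turns K-means into a continuous problem on a compact manifold without changing its global minimizers. We ask in which order the partitions become local minimizers as the penalty parameter $\tau$ grows, and we show that the bad ones come first. For the difference-of-convex (DC) penalty of Xu, Jiang, Zhang, Liu, and So, and for $n$ samples from a bounded, compactly supported density on $\R^d$, we find the asymptotic number of locally optimal partitions. The first ones appear at $\tau\asymp K^{-n/(d(K-1))}$, a positive fraction of all partitions is present at every fixed $\tau>0$, and an optimal partition needs $\tau\gtrsim\sqrt n$. Changing the penalty does not help. Under a nondegeneracy condition on the data, every exact penalty that is invariant under row permutations makes all but an exponentially small fraction of the partitions with the optimal cluster sizes locally optimal. Finally, we show that the dual regularization in the RADA-DC algorithm removes the typical spurious minimizers at the sharp threshold $\lambda\sim1/(4\|A\|_2^2)$, where $A$ is the centered data matrix.
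\end{abstract}

\section{Introduction}

K-means clustering splits $n$ points of $\R^d$ into $K$ groups with the least total squared distance to the group centroids. The problem is NP-hard \cite{aloise}, so it is usually treated by local methods, and the local minimizers of the chosen formulation matter. For the classical formulation in terms of centers, a good deal is known about them. They induce Voronoi partitions, of which there are polynomially many for fixed $K$ and $d$ \cite{inaba}, and the work \cite{qian} described their structure for well-separated mixtures.

Riemannian formulations optimize instead over the matrices with orthonormal columns that have the all-ones vector in their range. A penalty then drives the variable toward a cluster indicator matrix. The work \cite{carson} penalized the negative entries quadratically, and the work \cite{huang} used the $\ell_1$ norm. Recently, the work \cite{xu} used the difference-of-convex (DC) residual of \cite{gotoh}. It showed that this penalty is exact, meaning that it preserves the global minimizers, for $\tau>8K^2\sqrt n\|A\|_2^2$. It also proposed a local algorithm, RADA-DC, for the penalized problem.

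When the feasible set is discrete, one expects a very large parameter to make every feasible point locally optimal; see \cite{jiang,liu} for results of this kind on other sets. Moderate parameters are therefore used in practice. The one in the experiments of \cite{xu} is six orders of magnitude below the stated threshold. One may hope for a range of parameters in which the model is already exact while most bad partitions are not yet local minimizers. Neither an exactness theorem nor a result for large parameters decides this. \emph{We ask whether such a range exists, for the DC penalty or for any other penalty on this manifold.}

\emph{Our main results give a negative answer and show how RADA-DC can avoid the resulting local minimizers.} For the DC penalty, we compute the parameter at which each partition becomes a local minimizer (Theorem~\ref{thm:local}) and count these partitions for random data (Theorem~\ref{thm:count}). A typical partition needs a parameter that is smaller than the one needed by an optimal partition by a factor of order at least $\sqrt n$. We then prove the same gap, among partitions with the optimal cluster sizes and for nondegenerate data, for every penalty that treats the rows symmetrically (Theorem~\ref{thm:all}). The penalty need not be continuous or efficiently computable, and it may be tuned to the data. Lastly, we find the amount of dual regularization at which the typical spurious minimizers disappear (Theorem~\ref{thm:reg}).

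Our count adapts the second moment method for random number partitioning \cite{kklo} and vector balancing \cite{turner} to the centroids of $K$ groups. The argument for general penalties uses the classical link between majorization and doubly stochastic matrices \cite{moa}.

\section{The Riemannian DC Formulation and Its Local Minimizers}

After fixing notation, we decide when a single partition is locally optimal. We then count such partitions.

\subsection{K-Means Formulation}

Let $n>K\ge2$, and let $A\in\R^{n\times d}$ have the samples $a_1,\dots,a_n$ as its rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $D=\max_{i,l}\|a_i-a_l\|$. Set
\[
\Fcal=\{X\in\R^{n\times K}\mid X^\top X=I,\ XX^\top\one=\one\},\qquad f(X)=-\|A^\top X\|^2 .
\]
Translating the samples changes $f$ by a constant on $\Fcal$, so \emph{we always assume $A^\top\one=0$.} For $X\in\Fcal$, the vector $q_X=X^\top\one/\sqrt n$ has unit length. By \cite[Theorems 3.1 and 3.2]{huang}, $\Fcal$ is a compact embedded submanifold with tangent and normal spaces
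\begin{equation}\label{eq:tangent}
\begin{aligned}
\mathrm T_X\Fcal&=\{X\Omega+H\mid \Omega^\top=-\Omega,\ X^\top H=0,\ Hq_X=0\},\\
\mathrm N_X\Fcal&=\{X\Gamma+uq_X^\top\mid \Gamma^\top=\Gamma,\ X^\top u=0\}.
\end{aligned}
\end{equation}

A \emph{partition} $\C=(\C_1,\dots,\C_K)$ of $\{1,\dots,n\}$ is ordered and has nonempty clusters. Let $n_k$, $\mu_k$, and $S_k$ be the size, centroid, and empirical covariance of $\C_k$. The indicator matrix $X_\C\in\Fcal$ has entry $n_k^{-1/2}$ at $(i,k)$ for $i\in\C_k$. These $n$ positions form its \emph{support}, and its other entries are zero. Put
\[
B(\C)=-f(X_\C)=\sum_kn_k\|\mu_k\|^2 .
\]
The K-means cost of $\C$ is $\|A\|^2-B(\C)$. Thus optimal partitions maximize $B$, and a partition with $B(\C)=0$ is no better than a single cluster.

Let $\Xcal$ be the finite set of indicator matrices with arbitrary column signs. The model of \cite{xu} is
\begin{equation}\label{eq:model}
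\min_{X\in\Fcal}\ \Psi_\tau(X):=f(X)+\tau r_{\rm DC}(X),\qquad r_{\rm DC}(X)=\|X\|_1-\|X\|_{[n]},
\end{equation}
where $\|X\|_1$ is the sum of all absolute entries and $\|X\|_{[n]}$ is the sum of the $n$ largest. On $\Fcal$, the residual $r_{\rm DC}$ vanishes precisely on $\Xcal$. We call $\C$ a local minimizer when $X_\C$ is one.

\subsection{The Threshold of a Partition}

For $i\in\C_j$ and $k\ne j$, let $t_{ik}=\ip{a_i-\mu_j}{\mu_k-\mu_j}$. Define
\begin{equation}\label{eq:tau}
\tau(\C)=\max_{j\ne k}\ \max\left\{\sqrt{n_k}\max_{i,l\in\C_j}(t_{ik}-t_{lk}),\ \
\frac{2}{n_j^{-1/2}+n_k^{-1/2}}\max_{i\in\C_j,\,l\in\C_k}(t_{ik}-t_{lj})\right\}.
\end{equation}
Let $\omega$ be the least width of a slab in $\R^d$ that contains at least $n/K$ samples.

\begin{theorem}[Local threshold]\label{thm:local}
A partition $\C$ is a strict local minimizer of \eqref{eq:model} if $\tau>\tau(\C)$, and it is not a local minimizer if $\tau<\tau(\C)$. Moreover,
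\begin{equation}\label{eq:order}
\omega\sqrt{\frac{B(\C)}{K-1}}\ \le\ \tau(\C)\ \le\ D\sqrt{\frac{8\max_kn_k}{\min_kn_k}\,B(\C)}.
\end{equation}
\end{theorem}

For clusters of comparable sizes, \eqref{eq:order} says that the threshold scales like $\sqrt{B(\C)}$. Better partitions need larger parameters.

\begin{proof}
For $\xi\in\R^{n\times K}$, put $z_{ik}=\sqrt{n_k}\,\xi_{ik}$ and $Z_{jk}=\sum_{i\in\C_j}z_{ik}$. By \eqref{eq:tangent}, $\xi$ is tangent at $X_\C$ if and only if $Z$ is skew-symmetric and the row sums of $z$ take a constant value $\gamma_j$ on each $\C_j$. The entries off the support can therefore be chosen freely, subject to
\begin{equation}\label{eq:pair}
\sum_{i\in\C_j}z_{ik}+\sum_{l\in\C_k}z_{lj}=0\qquad(j<k).
\end{equation}
They determine the other entries through $z_{ij}=\gamma_j-\sum_{k\ne j}z_{ik}$ for $i\in\C_j$, where $Z_{jj}=0$ fixes $\gamma_j$.

We have $\ip{\nabla f(X_\C)}{\xi}=-2\sum_{j,k}\sum_{i\in\C_j}z_{ik}\ip{a_i}{\mu_k}$. Since $Z$ is skew-symmetric, we may replace $a_i$ by $a_i-\mu_j$. Since the row sums are constant on $\C_j$, we may then replace $\mu_k$ by $\mu_k-\mu_j$. Near $X_\C$, the residual $r_{\rm DC}$ is the $\ell_1$ norm of the entries off the support. Hence the directional derivative is
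\begin{equation}\label{eq:deriv}
\Psi_\tau'(X_\C;\xi)=\sum_{j\ne k}\sum_{i\in\C_j}\Big(\tau n_k^{-1/2}|z_{ik}|-2t_{ik}z_{ik}\Big).
\end{equation}
The constraints \eqref{eq:pair} involve disjoint groups of variables. Within a group, a vector with zero sum is a nonnegative combination, without cancellation, of vectors with one entry $1$ and one entry $-1$. The expression \eqref{eq:deriv} is additive over such a combination. Its values at these elementary vectors are
\[
2\tau n_k^{-1/2}-2(t_{ik}-t_{lk})\quad\text{and}\quad \tau(n_j^{-1/2}+n_k^{-1/2})-2(t_{ik}-t_{lj}).
\]
If $\tau<\tau(\C)$, one of them is negative. If $\tau>\tau(\C)$, then \eqref{eq:deriv} is positive for every nonzero tangent vector. This gives strict local optimality. Indeed, if points $X\ne X_\C$ with $\Psi_\tau(X)\le\Psi_\tau(X_\C)$ converged to $X_\C$, a limit point of $(X-X_\C)/\|X-X_\C\|$ would be a unit tangent vector with nonpositive derivative.

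For the lower bound in \eqref{eq:order}, let $\C_j$ be a largest cluster. The first term of \eqref{eq:tau} gives $\tau(\C)\ge\omega\sqrt{n_k}\|\mu_k-\mu_j\|$ for all $k$. Also $B(\C)\le\sum_kn_k\|\mu_k-\mu_j\|^2$, because $\sum_kn_k\mu_k=0$. The upper bound follows from $|t_{ik}|\le D\|\mu_k-\mu_j\|$ and $\|\mu_k-\mu_j\|^2\le2B(\C)/\min_ln_l$.
\end{proof}

Since $Z_{jj}=0$, the $\ell_1$ model of \cite{huang} has the same directional derivative \eqref{eq:deriv}. Theorems~\ref{thm:local} and~\ref{thm:count} therefore hold for that model too.

\subsection{The Number of Locally Optimal Partitions}

\begin{assumption}\label{ass:data}
The integers $K$ and $d$ are fixed and $n\to\infty$. The data are $a_i=b_i-\bar b$, where $\bar b$ is the average of independent vectors $b_1,\dots,b_n$ drawn from a fixed bounded density with compact support $\Scal$ and covariance $\Sigma$. Without loss of generality, $\E b_i=0$.
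\end{assumption}

This includes mixtures of uniform distributions on balls, however well separated. Constants may depend on $K$, $d$, and the density, and ``with high probability'' means with probability tending to one.

Let $m=d(K-1)$. For $u=(u_1,\dots,u_{K-1})\in\R^m$, set $u_K=0$ and define the norm
\[
\nu(u)=2\max_{j,k\le K}\ \max_{b\in\Scal}\ \ip{b}{u_k-u_j}.
\]
With independent $\zeta_1,\dots,\zeta_K\sim\mathcal N(0,\Sigma)$, put
\[
F(\tau)=\Pr\big[\nu(\zeta_1-\zeta_K,\dots,\zeta_{K-1}-\zeta_K)\le\tau\big].
\]
Then $F(\tau)\sim c_0\tau^m$ as $\tau\to0$ for some $c_0>0$, and $F(\tau)\to1$ as $\tau\to\infty$. Let $N(\tau)$ be the number of partitions that are local minimizers of \eqref{eq:model}. The total number of partitions is $(1-o(1))K^n$.

\begin{theorem}[Counting law]\label{thm:count}
Let Assumption~\ref{ass:data} hold, and let $\tau_n>0$ be a deterministic sequence.
\begin{enumerate}
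\item[(a)] If $K^nF(\tau_n)\to0$, then $N(\tau_n)=0$ with high probability.
\item[(b)] If $K^nF(\tau_n)\to\infty$, then $N(\tau_n)/(K^nF(\tau_n))\to1$ in probability.
\item[(c)] There are $c,c'>0$ such that the following holds with high probability. Every $\tau$ for which an optimal partition is a local minimizer, and in particular every $\tau$ for which \eqref{eq:model} is exact, satisfies
\[
\tau\ge c\sqrt n\qquad\text{and}\qquad N(\tau)\ge(1-e^{-c'n})K^n .
\]
\end{enumerate}
The same statements hold if only strict local minimizers are counted.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local}, both counts lie between $N^-(\tau)=\#\{\C:\tau(\C)<\tau\}$ and $N^+(\tau)=\#\{\C:\tau(\C)\le\tau\}$. The case $\tau_n\to\infty$ of (b) follows from the case of constant $\tau_n$ by monotonicity. Passing to subsequences, we may thus assume that $\tau_n$ is bounded, so that $F(\tau_n)\asymp\tau_n^m$.

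Call $\C$ \emph{balanced} if $|n_k-n/K|\le n^{3/4}$ for all $k$. By Hoeffding's inequality \cite{hoeffding}, all but a fraction $2Ke^{-2\sqrt n}$ of the $K^n$ labelings are balanced. Let
\[
U(\C)=\sqrt{n/K}\,(\mu_k-\mu_K)_{k<K}\in\R^m,
\]
which is a linear function of $b_1,\dots,b_n$. Let $M(\tau)$ count the balanced partitions with $\nu(U(\C))\le\tau$.

\emph{Step 1: the first moment of $M$.} We use the local limit theorem \cite[Theorem 19.1]{br}: for centered i.i.d.\ vectors with bounded density and covariance $\Sigma$, the density of $r^{-1/2}(b_1+\dots+b_r)$ converges uniformly to that of $\mathcal N(0,\Sigma)$.

It has the following consequence. Let $T_n$ consist of a fixed number of independent normalized sums whose lengths tend to infinity. Let $L_n\to L$ be scalar matrices, with $L$ of full row rank. Then the density of $(L_n\otimes I_d)T_n$ converges uniformly to that of its Gaussian limit. To see this, select columns that form an invertible submatrix of $L$. Their contribution has a density that converges uniformly to a Gaussian density, which is bounded and Lipschitz. The remaining contribution is independent of it and converges weakly, so the convolution converges uniformly.

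Applying this to the $K$ cluster sums gives $\Pr[\nu(U(\C))\le\tau_n]=F(\tau_n)+o(\tau_n^m)$, uniformly over balanced $\C$. Hence $\E M(\tau_n)\sim K^nF(\tau_n)$.

\emph{Step 2: the second moment of $M$.} Assume $K^n\tau_n^m\to\infty$. For balanced $\C,\C'$, let $\pi(\C,\C')$ be the probability that both are counted by $M(\tau_n)$. Call the pair \emph{typical} if every $|\C_j\cap\C'_k|$ is within $n^{3/4}$ of $n/K^2$. For typical pairs, apply Step 1 to the sums over the $K^2$ intersections. In a $K\times K$ array of i.i.d.\ Gaussian vectors, the differences of row sums are independent of the differences of column sums. Therefore $\pi(\C,\C')\sim F(\tau_n)^2$, and typical pairs contribute at most $(1+o(1))(\E M)^2$ to $\E M^2$.

For any other pair, form the bipartite graph that joins $\C_j$ to $\C'_k$ when they intersect. Let $s$ be its number of components. The $2K$ cluster indicator vectors span a space of dimension $2K-s$. The vectors $\one_{\C_k}/n_k-\one_{\C_K}/n_K$ and their analogues for $\C'$ span the part of this space orthogonal to $\one$. So the matrix with these vectors as rows has a nonzero minor of order $\rho=2K-1-s$. Each row becomes integral after multiplication by an integer at most $n^2$, so this minor is at least $n^{-2\rho}$ in absolute value. Condition on the samples outside its columns. Then $\rho$ of the $d$-dimensional blocks of $(U(\C),U(\C'))$ have a joint density bounded by $n^{O(1)}$. Consequently,
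\begin{equation}\label{eq:crude}
\pi(\C,\C')\le n^{O(1)}\tau_n^{m(1+\alpha)},\qquad\alpha=\frac{K-s}{K-1}.
\end{equation}
There are three cases.

If $s=1$, Hoeffding's inequality bounds the number of atypical pairs by $2K^2e^{-2\sqrt n}K^{2n}$. By \eqref{eq:crude} they contribute $o((\E M)^2)$.

If $s=K$, then $\C'$ is a relabeling of $\C$. These pairs contribute at most $K!\,\E M$.

If $1<s<K$, balance forces the $t$-th component to contain the same number $K_t$ of clusters from each partition, once $n$ is large. There are $O(1)$ ways to group the labels into components. Given $\C$ and the grouping, there are at most $\prod_tK_t^{K_t(n/K+n^{3/4})}$ choices of $\C'$. Convexity gives $x\log x\le\frac{x-1}{K-1}K\log K$ on $[1,K]$, with strict inequality in the interior, and some $K_t$ lies in the interior. As $\sum_t(K_t-1)=K-s$, the product is at most $e^{-c_1n}K^{\alpha n}$ for some $c_1>0$. By \eqref{eq:crude} these pairs contribute at most
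\[
n^{O(1)}e^{-c_1n}(K^n\tau_n^m)^{1+\alpha}=o((\E M)^2).
\]
Chebyshev's inequality now gives $M(\tau_n)/(K^nF(\tau_n))\to1$ in probability.

\emph{Step 3: from $M$ to $N^\pm$.} For some $\omega_0>0$, every slab of width $\omega_0$ has probability at most $1/(2K)$. Empirical frequencies converge uniformly over half-spaces \cite{vc}, and hence over slabs. So, with high probability, $\omega\ge\omega_0$ and $\|\bar b\|\le n^{-1/4}$. We work on this event. By \eqref{eq:order}, there is a constant $c_2$ such that
\begin{equation}\label{eq:apriori}
\tau(\C)\le\tau_n\quad\Longrightarrow\quad B(\C)=O(\tau_n^2)\ \text{ and }\ \nu(U(\C))\le c_2\sqrt n\,\tau_n .
\end{equation}
Let $\C$ be balanced, write $U=U(\C)$, and suppose that $\tau(\C)\le\tau_n$ or $\nu(U)\le\tau_n$. Then every $\mu_j+\bar b$ is $o(1)$. Uniformly in such $\C$, it follows that
\[
\sqrt{n/K}\,t_{ik}=\ip{b_i}{U_k-U_j}+o(\nu(U))\qquad(i\in\C_j).
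\]
Substituting into \eqref{eq:tau} gives $\tau(\C)\le(1+o(1))\nu(U)$.

For the reverse inequality, fix $\epsilon\in(0,1)$ and cover $\Scal$ by finitely many small open balls centered in $\Scal$. Call $\C$ \emph{rich} if it is balanced and every cluster has some $b_i$ in every ball. Choose $j,k,b$ attaining $\nu(U)$. If $\C$ is rich, we can take $i\in\C_j$ and $l\in\C_k$ with $b_i$ and $b_l$ near $b$. For small enough balls and large $n$, the second term of \eqref{eq:tau} then gives $\tau(\C)\ge\nu(U)/(1+\epsilon)$. Hence
\begin{equation}\label{eq:sandwich}
M((1-\epsilon)\tau_n)\le N^-(\tau_n)\le N^+(\tau_n)\le M((1+\epsilon)\tau_n)+N_0,
\end{equation}
where, by \eqref{eq:apriori}, we may let $N_0$ count the partitions that are not rich and have $\nu(U)\le c_2\sqrt n\,\tau_n$.

To bound the unconditional mean of $N_0$, fix a partition and set aside one sample from each of its first $K-1$ clusters. Given the other samples, the event $\nu(U)\le c_2\sqrt n\,\tau_n$ has probability at most $n^{O(1)}\tau_n^m$. If the partition is balanced but not rich, then the other samples of some cluster miss one of the balls. This has probability $e^{-\Omega(n)}$. Adding the unbalanced partitions, we get
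\[
\E N_0\le n^{O(1)}\big(e^{-\Omega(n)}+e^{-2\sqrt n}\big)K^n\tau_n^m=o(K^nF(\tau_n)).
\]
A centered Gaussian density decreases along rays, so $F(\tau)\le F(x\tau)\le x^mF(\tau)$ for $x\ge1$. Part (a) now follows from \eqref{eq:sandwich}, Step 1, and Markov's inequality. Part (b) follows from \eqref{eq:sandwich} and Step 2 by letting $\epsilon\to0$.

\emph{Step 4: proof of (c).} Split the samples by the sign of the first coordinate of $b_i$, and refine arbitrarily to $K$ clusters. Refinement does not decrease $B$, so the law of large numbers shows that the maximum of $B$ is $\Omega(n)$. By \eqref{eq:order} and $\omega\ge\omega_0$, every optimal partition has $\tau(\C)\ge c\sqrt n$ for some $c>0$.

Now fix the data and draw a uniform labeling. For fixed $\epsilon>0$, Hoeffding's inequality shows that, with probability $1-e^{-\Omega(n)}$, all clusters satisfy $n_k\ge n/(2K)$ and $\|\sum_{i\in\C_k}a_i\|\le\epsilon n$. Then $B(\C)\le2K^2\epsilon^2n$. For small $\epsilon$, \eqref{eq:order} gives $\tau(\C)<c\sqrt n$.
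\end{proof}

\section{General Exact Penalties}

We next show that the reversed order is not special to the DC residual. The result is deterministic, and we apply it afterward to planted clusters.

\subsection{Symmetric Penalties}

A function $p:\Fcal\to\R$ is \emph{symmetric} if $p(\Pi X)=p(X)$ for every $n\times n$ permutation matrix $\Pi$. Examples are $r_{\rm DC}$, any entrywise $\ell_r$ norm of $X$, of $XX^\top$, or of their negative parts, the distance to $\Xcal$, and any function of these.

Fix cluster sizes $n_1,\dots,n_K$, and let $q=(\sqrt{n_k/n})_k$. For a partition $\C$ with these sizes, define
\[
G(\C)=n^{-1/2}(I-X_\C X_\C^\top)AA^\top X_\C .
\]
Its rows are $g_i(\C)=n^{-1/2}X_\C^\top A(a_i-\mu_k)$ for $i\in\C_k$. They are orthogonal to $q$, they sum to zero on each cluster, and
\begin{equation}\label{eq:rows}
\|g_i(\C)\|\le D\sqrt{B(\C)/n}.
\end{equation}

\begin{definition}\label{def:nondeg}
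A nonempty family $\Lcal$ of partitions with sizes $n_1,\dots,n_K$ is \emph{nondegenerate} if each matrix
\[
\Lambda_k=\frac1{|\Lcal|\,n_k}\sum_{\C\in\Lcal}\sum_{l\in\C_k}g_l(\C)g_l(\C)^\top
\]
is positive definite on $q^\perp$. In that case, let $\kappa$ be the maximum of $\|\Lambda_k^\dagger g_l(\C)\|$ over all $k$, $\C\in\Lcal$, and $l\in\C_k$, where $\dagger$ denotes the pseudoinverse.
\end{definition}

\begin{theorem}[Every symmetric penalty]\label{thm:all}
Let $p$ be symmetric and $\tau_0,\tau>0$. Suppose that every member of a nondegenerate family $\Lcal$ is a local minimizer of $f+\tau_0p$ on $\Fcal$. Then every partition $\C'$ with the same cluster sizes and with
\begin{equation}\label{eq:bad}
B(\C')<\frac{n}{\kappa^2D^2}\Big(\frac{\tau}{\tau_0}\Big)^2
\end{equation}
is a local minimizer of $f+\tau p$. It is strict if $p$ is zero on $\Xcal$ and positive elsewhere. Among the partitions with these sizes, the fraction that violates \eqref{eq:bad} is at most
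\begin{equation}\label{eq:fraction}
2dK\exp\Big(-\frac{2n}{dK\kappa^2D^4}\cdot\frac{\tau^2}{\tau_0^2}\Big).
\end{equation}
\end{theorem}

If $f+\tau_0p$ is exact, any nondegenerate family of optimal partitions satisfies the hypothesis. The idea of the proof is that a symmetric penalty that withstands the gradient $G(\C)$ also withstands all averages of its rearrangements. These averages include every small gradient, and bad partitions have small gradients by \eqref{eq:rows}.

\begin{proof}
Write $X'=X_{\C'}$ and $P'=X'X'^\top$. For $X\in\Fcal$ near $X'$, put
\[
V=XX^\top-P',\qquad H=(I-P')VX' .
\]
Then $X'^\top H=0$, and $Hq=0$ because $V\one=0$. Since $XX^\top$ and $P'$ are projections,
\[
P'VP'=-P'V^2P',\qquad(I-P')V(I-P')=(I-P')V^2(I-P').
\]
Thus $\|V\|^2\le2\|H\|^2+\|V\|^4$, and so $\|V\|\le2\|H\|$ near $X'$. For every symmetric matrix $E$, the same identities give
\begin{equation}\label{eq:expand}
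\big|\ip EV-2\ip{(I-P')EX'}{H}\big|\le4\|E\|_2\|H\|^2 .
\end{equation}

Take $\C\in\Lcal$ and a permutation matrix $\Pi$ with $\Pi X_\C=X'$. The point $\Pi^\top X\in\Fcal$ is near $X_\C$. Local optimality of $X_\C$, symmetry of $p$, and \eqref{eq:expand} yield
\[
\tau_0\big(p(X)-p(X')\big)\ge\ip{\Pi AA^\top\Pi^\top}{V}\ge2\sqrt n\,\ip{\Pi G(\C)}{H}-4\|A\|_2^2\|H\|^2 .
\]
There are finitely many pairs $(\C,\Pi)$, so one neighborhood of $X'$ serves for all of them. Let $\mathcal K$ be the convex hull of the matrices $\Pi G(\C)$. On this neighborhood,
\begin{equation}\label{eq:hull}
\tau_0\big(p(X)-p(X')\big)\ge2\sqrt n\,\max_{W\in\mathcal K}\ip WH-4\|A\|_2^2\|H\|^2 .
\end{equation}

We claim that $\mathcal K$ contains every $W$ with $X'^\top W=0$, $Wq=0$, and rows $w_i$ of norm at most $1/\kappa$. For $\C\in\Lcal$, define an $n\times n$ matrix by
\[
T^\C_{il}=\frac{1+w_i^\top\Lambda_k^\dagger g_l(\C)}{n_k}\quad\text{if }i\in\C'_k\text{ and }l\in\C_k\text{ for some }k,
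\]
and by zero otherwise. Its entries are nonnegative by the definition of $\kappa$. Its rows and columns sum to one, since the $g_l(\C)$ sum to zero on $\C_k$ and the $w_i$ sum to zero on $\C'_k$. By Birkhoff's theorem \cite{moa}, $T^\C$ is a convex combination of permutation matrices. Each of them vanishes wherever $T^\C$ does, so it maps $X_\C$ to $X'$. Hence $T^\C G(\C)\in\mathcal K$. For $i\in\C'_k$, the $i$-th row of $|\Lcal|^{-1}\sum_\C T^\C G(\C)$ is $\Lambda_k\Lambda_k^\dagger w_i=w_i$. This proves the claim.

By \eqref{eq:bad}, the number $\eta=1/\kappa-(\tau_0/\tau)D\sqrt{B(\C')/n}$ is positive. If $H\ne0$, then by \eqref{eq:rows} the claim applies to $W=(\tau_0/\tau)G(\C')+\eta H/\|H\|$. Combining \eqref{eq:hull} with \eqref{eq:expand} for $E=AA^\top$, we obtain
\[
(f+\tau p)(X)-(f+\tau p)(X')\ge\frac{2\sqrt n\,\tau\eta}{\tau_0}\|H\|-4\Big(1+\frac\tau{\tau_0}\Big)\|A\|_2^2\|H\|^2,
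\]
which is positive near $X'$. If $H=0$, then $V=0$, so $f(X)=f(X')$, and \eqref{eq:hull} gives $p(X)\ge p(X')$. When $p$ is zero on $\Xcal$ and positive elsewhere, this inequality is strict for nearby $X\ne X'$, because $\Xcal$ is finite.

Finally, let $\C'$ be uniform among the partitions with the given sizes. Each coordinate of its $k$-th centroid averages $n_k$ numbers drawn without replacement from a list with mean zero and range at most $D$. By \cite[Section 6]{hoeffding}, its absolute value is at least $x$ with probability at most $2e^{-2n_kx^2/D^2}$. A union bound over the $dK$ coordinates gives $\Pr[B(\C')\ge y]\le2dKe^{-2y/(dKD^2)}$. This proves \eqref{eq:fraction}.
\end{proof}

\subsection{Application to Planted Clusters}

Suppose that the covariances $S_k$ of a partition $\C$ are nonsingular, and let $\Lcal$ consist of relabelings of $\C$ with the same sizes. For $v\perp q$, we have $v^\top\Lambda_kv=0$ if and only if $\sum_jv_j\sqrt{n_j}\mu_j=0$ for every member of $\Lcal$. Nondegeneracy therefore holds in each of the following cases.
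\begin{enumerate}
\item[(i)] The centroids are affinely independent and $\Lcal=\{\C\}$. Here $\sum_jv_j\sqrt{n_j}=0$ forces $v=0$.
\item[(ii)] The sizes are equal, the centroids are not all equal, and $\Lcal$ contains all relabelings. Exchanging two distinct centroids placed at positions $j$ and $l$ shows that $v_j=v_l$. Hence $v$ is parallel to $q$, and $v=0$.
\end{enumerate}

\begin{corollary}\label{cor:planted}
Draw $n/K$ independent samples from each of $K$ fixed compactly supported distributions on $\R^d$, with nonsingular covariances and with means that are not all equal. There is $c>0$ such that the following holds with high probability, simultaneously for all symmetric $p$ and all $\tau_0,\tau>0$. If the planted partition is a local minimizer of $f+\tau_0p$ under every labeling, then all but a fraction $2dKe^{-cn\tau^2/\tau_0^2}$ of the partitions into equal clusters are local minimizers of $f+\tau p$.
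\end{corollary}

\begin{proof}
Take $\Lcal$ as in (ii). Each $\Lambda_k$ is a continuous function of the empirical means and covariances, so it converges in probability. The argument in (ii) shows that the limit is positive definite on $q^\perp$. Hence $\kappa$ and $D$ are bounded with high probability, and Theorem~\ref{thm:all} applies.
\end{proof}

Almost all of these partitions are thus locally optimal as soon as $\tau\gg\tau_0/\sqrt n$.

The symmetry assumption cannot be dropped. To see this, let
\[
L(X)=\sum_i\min_k\Big\|a_i-\sum_lX_{lk}^2a_l\Big\|^2-\|A\|^2,\qquad p=\max\{L-f,0\}+r_{\rm DC}^2 .
\]
We have $L\ge\min_\Xcal f$ everywhere and $L\le f$ on $\Xcal$. So $p$ vanishes precisely on $\Xcal$, and $f+p=\max\{f,L\}+r_{\rm DC}^2$ is exact. If some sample of $\C$ is not assigned to a nearest centroid, then $L<f$ near $X_\C$, and there $p(X)=O(\|X-X_\C\|^2)$. By \eqref{eq:deriv}, such a partition can be a local minimizer only if $\tau(\C)=0$. Under Assumption~\ref{ass:data}, Theorem~\ref{thm:count}(a) excludes this with high probability. For this penalty, then, every locally optimal partition is a fixed point of Lloyd's algorithm.

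\section{Dual Regularization in RADA-DC}

Another way around Theorem~\ref{thm:all} is to give up exactness. RADA-DC has a parameter that does so, and we now determine how large it must be.

\subsection{A Sharp Threshold}

When its proximal parameters $\beta_k$ are zero, RADA-DC \cite[Algorithm 1]{xu} is a descent method on $\Fcal$ for
\[
\Psi_{\tau,\lambda}(X)=f(X)+h_\lambda(X)-\tau\|X\|_{[n]},\qquad
h_\lambda(X)=\max_{|Y_{ik}|\le\tau}\Big\{\ip XY-\frac\lambda2\|Y\|^2\Big\}.
\]
Each entry $x$ contributes $x^2/(2\lambda)$ to $h_\lambda$ if $|x|\le\lambda\tau$, and $\tau|x|-\lambda\tau^2/2$ otherwise. Let $\sigma=\|\Sigma\|_2$, so that $\|A\|_2^2/n\to\sigma$ in probability. Recall that $\C$ is balanced if $|n_k-n/K|\le n^{3/4}$ for all $k$.

\begin{theorem}[Regularization threshold]\label{thm:reg}
Let Assumption~\ref{ass:data} hold. Take $\lambda=\ell/n$ for a constant $\ell>0$, and take $\tau=\tau_n\to\infty$ with $\limsup\ell\tau_n/\sqrt n<\sqrt K$.
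\begin{enumerate}
\item[(a)] Suppose $4\ell\sigma<1$. With high probability, for all but $o(K^n)$ partitions $\C$, the function $\Psi_{\tau,\lambda}$ has a strict local minimizer whose entries are within $n^{-3/4}$ of those of $X_\C$. These minimizers are distinct.
\item[(b)] Suppose $4\ell\sigma>1$. There is a constant $\delta>0$ such that, with high probability, $\Psi_{\tau,\lambda}$ has no local minimizer $X$ with $\|X-X_\C\|\le\delta$ for any balanced $\C$ with $B(\C)\le\delta^2n$.
\end{enumerate}
\end{theorem}

The partitions in (b) include all but $o(K^n)$ partitions, by the Hoeffding bounds in the proof of Theorem~\ref{thm:count}. The upper bound on $\tau_n$ says that the nonzero entries of a balanced indicator matrix lie in the linear range of $h_\lambda$.

\begin{proof}
Fix a balanced $\C$ and let $q=q_{X_\C}$. Write $X^\circ$ for the matrix obtained from $X$ by setting the entries on the support of $X_\C$ to zero. The quadratic form
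\[
\theta(X)=\frac{\|X^\circ\|^2}{2\ell}-\frac{\|A^\top X\|^2}{n}
\]
has operator norm $O(1)$. For $\xi=X\Omega+H$ as in \eqref{eq:tangent}, we use the retraction of \cite{carson},
\[
\Retr_X(\xi)=\exp(HX^\top-XH^\top)\,X\exp(\Omega).
\]
It maps into $\Fcal$, since the first factor is orthogonal and fixes $\one$. Its derivative at zero is the identity. By the exponential series, its second derivative on $\|\xi\|\le1$ is bounded independently of $n$. It is therefore a local diffeomorphism at each point of a ball whose radius does not depend on $n$.

Let $\xi=X_\C\Omega+H$ be tangent at $X_\C$. The rows $h_i$ of $H$ lie in $q^\perp$ and sum to zero on each cluster. Let $e_j$ be the $j$-th coordinate vector, put $u_j=e_j-q_jq$, and regard $Q_j=I-u_ju_j^\top$ as an operator on $q^\perp$. Then
\[
\|\xi^\circ\|^2=\|\Omega\|^2+\sum_j\sum_{i\in\C_j}h_i^\top Q_jh_i .
\]
Since $\|u_j\|^2=1-q_j^2$ and $\sum_ju_ju_j^\top=I$ on $q^\perp$, we have
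\begin{equation}\label{eq:Q}
Q_j\succeq q_j^2I,\qquad Q_j^{-1}=I+u_ju_j^\top/q_j^2,\qquad\sum_jq_j^2Q_j^{-1}=2I .
\end{equation}
The last identity is the reason why the threshold does not depend on $K$.

\emph{Proof of (a).} Draw a uniform labeling independently of the data. By Markov's inequality, it suffices to find the minimizer with joint probability tending to one. In this joint probability, $\C$ is balanced with high probability, $S_j\to\Sigma$, and $B(\C)=O_P(1)$.

Let $\Theta\in\R^{K\times d}$ have unit norm and columns in $q^\perp$. By the Cauchy--Schwarz inequality and \eqref{eq:Q},
\[
\ip{\Theta}{H^\top A}^2=\Big(\sum_j\sum_{i\in\C_j}\ip{h_i}{\Theta(a_i-\mu_j)}\Big)^2
\le n\|\xi^\circ\|^2\sum_jq_j^2\operatorname{tr}(\Theta^\top Q_j^{-1}\Theta S_j)
\le2n\max_j\|S_j\|_2\,\|\xi^\circ\|^2 .
\]
Also $\|A^\top X_\C\Omega\|^2\le B(\C)\|\xi^\circ\|^2$. Hence $\|A^\top\xi\|^2\le(2\sigma+o_P(1))n\|\xi^\circ\|^2$. As $2\sigma<1/(2\ell)$, \eqref{eq:Q} gives $\theta(\xi)\ge c\|\xi\|^2$ on the tangent space with high probability, for a constant $c>0$.

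Moreover, $\|\nabla\theta(X_\C)\|\le2\|A\|_2\sqrt{B(\C)}/n=O_P(n^{-1/2})$. By the chain rule, the second derivative of $\theta\circ\Retr_{X_\C}$ at $\xi$ in a unit direction $V$ is $2\theta(V)+O(\|\xi\|)+O_P(n^{-1/2})$. So this function is strongly convex, with a constant modulus, on a ball of constant radius. It follows that $\theta$ has a strict local minimizer $X\in\Fcal$ with $\|X-X_\C\|=O_P(n^{-1/2})$.

We now bound the entries of $X$. By \eqref{eq:tangent}, stationarity means
\[
X^\circ/\ell-2AA^\top X/n=X\Gamma+uq_X^\top,\qquad\Gamma=X^\top\nabla\theta(X)=O_P(n^{-1/2}).
\]
The rows of $X$ are uniformly $O_P(n^{-1/2})$, and $\|A^\top X\|=O_P(1)$. Thus the entries of $X^\circ/\ell-uq_X^\top$ are uniformly $O_P(1/n)$. Each row of $X^\circ$ has a zero entry, and $q_X=q+O_P(n^{-1/2})$ has entries bounded away from zero. Therefore the entries of $u$, and then those of $X^\circ$, are uniformly $O_P(1/n)$. The relation $Xq_X=\one/\sqrt n$ now gives $X_{ij}=n_j^{-1/2}+O_P(1/n)$, uniformly for $i\in\C_j$.

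By the assumptions on $\tau_n$, with high probability the entries on the support exceed $\lambda\tau$, and all other entries are below $\lambda\tau$ in absolute value. Near $X$ we then have $\Psi_{\tau,\lambda}=n\theta-n\lambda\tau^2/2$, so $X$ is a strict local minimizer of $\Psi_{\tau,\lambda}$. Its $n$ largest entries identify $\C$, which proves distinctness.

\emph{Proof of (b).} We use only $\|A\|_2^2/n=\sigma+o(1)$ and $D=O(1)$. The implied constants below do not depend on $\delta$ or $\C$. Let $y$ be a leading unit eigenvector of $A^\top A$, and set $s_j=y^\top S_jy$. If $B(\C)\le\delta^2n$, then $\sum_jq_j^2s_j\ge\sigma-\delta^2-o(1)$. For a unit vector $v\perp q$, let $H$ have rows
\[
h_i=n^{-1/2}\ip{a_i-\mu_j}{y}\,Q_j^{-1}v\qquad(i\in\C_j).
\]
This matrix is tangent at $X_\C$, and its rows are $O(n^{-1/2})$. By \eqref{eq:Q},
\[
\|H^\circ\|^2=n^{-1/2}y^\top A^\top Hv=\sum_j(q_j^2+v_j^2)s_j=:\rho .
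\]
The average of $v_j^2$ over the unit sphere of $q^\perp$ is $(1-q_j^2)/(K-1)=q_j^2+o(1)$. So we can choose $v$ with $\rho\ge2\sigma-2\delta^2-o(1)$. Since $2\sigma>1/(2\ell)$, we get $\theta(H)\le\rho/(2\ell)-\rho^2\le-c$ for a constant $c>0$, all small $\delta$, and large $n$.

Let $X\in\Fcal$ satisfy $\|X-X_\C\|\le\delta$. Fix $\eta>0$ with $2\eta<\sqrt K$ and $\eta+\limsup\ell\tau_n/\sqrt n<\sqrt K$. Let $J$ be the set of rows in which $X-X_\C$ has norm above $\eta/\sqrt n$. Then $|J|\le\delta^2n/\eta^2$. Among the rows outside $J$, every entry on the support exceeds both $\lambda\tau$ and the absolute value of every entry off the support. Hence the $n$ largest absolute entries of $X$ include at least $n-K|J|$ of these support entries.

Let $Z$ equal $\tau\operatorname{sgn}(X_{ik})$ at the $n$ largest absolute entries and zero elsewhere. The differentiable function $\Phi=f+h_\lambda-\ip Z\cdot$ majorizes $\Psi_{\tau,\lambda}$ and agrees with it at $X$. We claim that $\|\nabla\Phi(X)\|=O(\delta n)$. Indeed,
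\[
\|\nabla f(X)\|\le2\|A\|_2\big(\sqrt{B(\C)}+\delta\|A\|_2\big),\qquad\|(\nabla h_\lambda(X))^\circ\|\le\delta/\lambda,
\]
and the rest of $\nabla h_\lambda(X)-Z$ has $O(\delta^2n)$ nonzero entries, each of size $O(\tau)=O(\sqrt n)$.

Each summand of $h_\lambda$ has a $1/\lambda$-Lipschitz derivative, and the summands for support entries outside $J$ are locally linear. Thus, for all small $V$,
\[
\Phi(X+V)\le\Phi(X)+\ip{\nabla\Phi(X)}V+n\tilde\theta(V),\qquad\tilde\theta(V)=\theta(V)+\frac{\|V_J\|^2}{2\ell},
\]
where $V_J$ consists of the rows in $J$. The matrix $\xi=(I-XX^\top)H(I-q_Xq_X^\top)$ is tangent at $X$. It satisfies $\|\xi-H\|=O(\delta)$, since $X_\C^\top H=0$ and $Hq=0$. Also $\|H_J\|=O(\delta)$, so $\tilde\theta(\xi)\le-c+O(\delta)$. Averaging over the two signs cancels the first-order term, and as $t\to0$ we obtain
\[
\tfrac12\sum_\pm\Phi(\Retr_X(\pm t\xi))-\Phi(X)\le nt^2\big(-c+O(\delta)\big)+o(t^2).
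\]
For small $\delta$ this is negative for all small $t\ne0$. Hence $X$ is not a local minimizer of $\Phi$ on $\Fcal$, and therefore not one of $\Psi_{\tau,\lambda}$.
\end{proof}

\subsection{An Example with Synthetic Data}

Draw the samples uniformly from the union of $K$ unit balls centered at the vertices of a regular simplex with edge length $\Delta>2$. Let $\C^\star$ be the partition into balls. Formula \eqref{eq:tau} and a direct computation of the covariance give
\[
\tau(\C^\star)=(2\Delta+o_P(1))\sqrt{n/K},\qquad\sigma=\frac{\Delta^2}{2K}+\frac1{d+2}.
\]
Take $\tau=3\Delta\sqrt{n/K}$. With high probability, $\C^\star$ is a strict local minimizer of \eqref{eq:model}, and by Theorem~\ref{thm:count} so is almost every other partition.

Now take $\lambda=K/(2\Delta^2n)$. Theorem~\ref{thm:reg}(b) applies, so no local minimizer remains near any balanced partition with $B(\C)\le\delta^2n$. On the other hand, $\Psi_{\tau,\lambda}\ge f-n\lambda\tau^2/2$ everywhere, with equality at $X_{\C^\star}$ with high probability. Every global minimizer $X$ of the regularized model then still satisfies $f(X)\le f(X_{\C^\star})$.

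To summarize, on nondegenerate data with many samples per cluster, a symmetric penalty on $\Fcal$ acquires exponentially many bad local minimizers well before it becomes exact. For the DC penalty, dual regularization above $1/(4\|A\|_2^2)$ removes the typical ones. These results locate local minimizers and do not bound the probability that an algorithm reaches one. The asymptotic statements also keep $K$ and $d$ fixed, so they do not cover the experiments of \cite{xu}, in which each cluster has fewer than $K$ samples.

\begin{thebibliography}{99}
\bibitem{aloise} D. Aloise, A. Deshpande, P. Hansen, and P. Popat, ``NP-hardness of Euclidean sum-of-squares clustering,'' \emph{Mach. Learn.}, vol. 75, 2009.
\bibitem{inaba} M. Inaba, N. Katoh, and H. Imai, ``Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering,'' in \emph{Proc. Symp. Comput. Geom.}, 1994.
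\bibitem{qian} W. Qian, Y. Zhang, and Y. Chen, ``Structures of spurious local minima in $k$-means,'' arXiv:2002.06694.
\bibitem{carson} T. Carson, D. G. Mixon, S. Villar, and R. Ward, ``Manifold optimization for $k$-means clustering,'' in \emph{Proc. SampTA}, 2017.
\bibitem{huang} W. Huang, M. Wei, K. A. Gallivan, and P. Van Dooren, ``A Riemannian optimization approach to clustering problems,'' arXiv:2208.03858.
\bibitem{xu} M. Xu, B. Jiang, H. Zhang, Y.-F. Liu, and A. M.-C. So, ``Riemannian difference-of-convex optimization for K-means clustering,'' arXiv:2609.34310.
\bibitem{gotoh} J. Gotoh, A. Takeda, and K. Tono, ``DC formulations and algorithms for sparse optimization problems,'' \emph{Math. Program.}, vol. 169, 2018.
\bibitem{jiang} B. Jiang, Y.-F. Liu, and Z. Wen, ``$L_p$-norm regularization algorithms for optimization over permutation matrices,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
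\bibitem{liu} J. Liu, Y. Liu, W.-K. Ma, M. Shao, and A. M.-C. So, ``Extreme point pursuit---Part I: A framework for constant modulus optimization,'' arXiv:2403.06506.
\bibitem{kklo} N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, ``Probabilistic analysis of optimum partitioning,'' \emph{J. Appl. Probab.}, vol. 23, 1986.
\bibitem{turner} P. Turner, R. Meka, and P. Rigollet, ``Balancing Gaussian vectors in high dimension,'' arXiv:1910.13972.
\bibitem{moa} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{br} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol. 16, 1971.
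\end{thebibliography}
\end{document}
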